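# Universal insurance: the exact probability of ruin and the shortest wait

Claude

*Autonomous unpublished manuscript*

***Abstract*— An insurer watches losses from an unknown source in a known class, enters at a time of its choosing, and must then announce a finite upper bound on every new loss. Santhanam and Anantharam showed that, for *i.i.d.* classes, the probability of ever being wrong can be made arbitrarily small iff no distribution in the class is deceptive.**

**We strengthen this theorem in three ways. First, we give an exact formula for the minimax probability of ruin, for every class of processes and every entry rule. Second, for all *i.i.d.* classes and for stationary classes obeying a decoupling inequality, we find the shortest possible wait. Ruin probability $\eta$ requires $(1+o(1))\ln(1/\eta)/R(p)$ observations from the source $p$, where the divergence $R(p)$ vanishes exactly when $p$ is deceptive. One family of schemes attains this for all $p$. Third, we characterize insurability for all $\sigma$-compact classes of processes, with no assumption on memory or stationarity.**

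**Keywords:** insurance, pointwise consistency, prediction, sequential tests, tightness.

In a rich model class, the amount of data needed for a reliable answer may depend on the unknown model. Santhanam and Anantharam [1] observed that the data can sometimes reveal when enough has been seen. Their central example is the problem of bounding all future losses. They characterize the *i.i.d.* classes for which this can be done [1, Theorem 1], with a full proof in [2].

Their theorem leaves three questions open:

1) how small can the probability of ruin be made, given the rule for entering,
2) how long must the insurer wait, and
3) what is the right condition when the losses are dependent?

### *A. Formulation*

Let $\mathbb N=\{0,1,\ldots\}$, and let $\mathbb N^*$ be the set of finite strings, including the empty string $\varnothing$. Throughout, $\mathcal P$ is a nonempty class of probability measures on $\mathbb N^\infty$, not necessarily *i.i.d.*

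An *entry rule* is a set $S\subseteq\mathbb N^*$ containing every extension of each of its members. Its *entry time* is $\tau=\inf\{n\ge0:X^n\in S\}$. A *scheme* is a map $\Phi:\mathbb N^*\to[0,\infty]$ such that $\{\Phi<\infty\}$ is an entry rule. The scheme is *ruined* if $X_{n+1}>\Phi(X^n)$ for some $n\ge 0$. Put
$$\operatorname{ruin}(\Phi)=\sup_{p\in\mathcal P}p(\Phi\text{ is ruined}),\qquad r(S)=\inf_{\Phi:\ \{\Phi<\infty\}=S}\operatorname{ruin}(\Phi).$$

**Definition 1** ([1], [2]). $\mathcal P$ is *insurable* if for every $\eta>0$ some scheme has $\operatorname{ruin}(\Phi)<\eta$ and $p(\tau<\infty)=1$ for all $p\in\mathcal P$. □

### *B. Characterizations*

Theorem 1 computes $r(S)$ for every $\mathcal P$ and $S$.

For *i.i.d.* classes, and more generally for the decoupled classes of Section II, the formula simplifies. Theorem 4 shows that $r(S)$ equals the level of $S$ as a sequential test, whose null hypothesis consists of the limits of $\mathcal P$ that lose mass to infinity. This gives the exact ruin probability after $n$ *i.i.d.* observations (Corollary 5) and the optimal wait under each source (Theorem 6). The characterization in [1] follows as Corollary 7.

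Theorem 9 gives a condition on the class alone that is necessary and sufficient for insurability under arbitrary dependence, provided the class is $\sigma$-compact. Section IV shows that this condition is not sufficient without the proviso.

### *C. Earlier work*

The closest results are [1], [2], the parallel theory for compression in [3], and the work of Wu and Santhanam [4]. The last gives a decomposition condition for prediction with a stopping rule, proved sufficient in general and necessary for *i.i.d.* classes. These results decide whether a scheme exists. They do not determine the optimal ruin probability or wait.

Waiting times of the form $\ln(1/\eta)$ over a divergence are familiar from tests of power one [5]. They are now known for weakly compact *i.i.d.* nulls and beyond [6], [7], [8], and for finite Markov chains [9]. Once Theorem 4 is available, the *i.i.d.* case of Theorem 6 could also be derived from that literature. The new step is the exact equivalence between insurance and testing. We give a direct proof that covers dependent losses, using a block version of Hoeffding's statistic [10].

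Measures on finite and infinite strings go back to Zvonkin and Levin [11]. The hull in Theorem 1 is in the spirit of the repeated repair of semicontinuity defects in Boyle and Downarowicz [12]. The convexity argument in Theorem 9 follows the method of Kraft and Le Cam [13].

## I. Probability of Ruin

### *A. Preliminaries*

*a) Sequences that may end:* Let $\Omega=\mathbb N^*\cup\mathbb N^\infty$. A finite string $w\in\Omega$ stands for the losses $w$ followed by an infinite loss. Let $[w]$ be the set of elements of $\Omega$ that begin with $w$, including $w$ itself. For $S\subseteq\mathbb N^*$, write $[S]=\bigcup_{w\in S}[w]$.

Identifying each element with its set of prefixes makes $\Omega$ a closed subset of $\{0,1\}^{\mathbb N^*}$. Thus $\Omega$ is compact and metrizable, and each $[w]$ is clopen. So are the sets
$$V(w,k)=[w]\setminus\bigcup_{a\le k}[wa],$$
which decrease to $\{w\}$ as $k\to\infty$. A scheme with entry rule $S$ is ruined exactly on the infinite sequences in $\bigcup_{w\in S}V(w,\Phi(w))$.

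Let $\mathcal M$ be the compact metrizable space of Borel measures on $\Omega$ of mass at most 1, with the weak topology. Convergence in $\mathcal M$ means convergence of $\mu[w]$ for every $w$. The map $\mu\mapsto\mu(B)$ is upper semicontinuous for closed $B$ and lower semicontinuous for open $B$. We regard $\mathcal P$ as a subset of $\mathcal M$.

*b) The hull:* Let $\mu^{-w}$ be $\mu$ with its atom at the finite string $w$ removed. Call a subset of $\mathcal M$ *$S$-stable* if, along with $\mu$, it contains $\mu^{-w}$ for all $w\in S$. The *hull* $\mathcal H(S)$ is the intersection of all closed $S$-stable sets containing $\mathcal P$. It is compact and $S$-stable.

### *B. Characterization*

**Theorem 1.** For every class $\mathcal P$ and every entry rule $S$,
$$r(S)=1-\min_{\mu\in\mathcal H(S)}\mu(\Omega).$$

**Proof** Call the minimum $s$. Given a scheme $\Phi$ with entry rule $S$, let $F=\Omega\setminus\bigcup_{w\in S}V(w,\Phi(w))$. This set is closed and disjoint from $S$. Hence
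$$\{\mu:\mu(F)\ge1-\operatorname{ruin}(\Phi)\}$$
is closed and $S$-stable. It contains $\mathcal P$, so it contains $\mathcal H(S)$. Therefore $\operatorname{ruin}(\Phi)\ge1-s$.

For the converse, fix $t<s$, list $S$ as $w_1,w_2,\ldots$, and put $F_0=\Omega$. We choose integers $k_n$ so that the clopen sets $F_n=F_{n-1}\setminus V(w_n,k_n)$ satisfy
$$\mu(F_n)>t\quad\text{for all }\mu\in\mathcal H(S).\tag{1}$$
This holds for $n=0$. Suppose it holds for $n-1$. If $\mu\in\mathcal H(S)$, then $\mu^{-w_n}\in\mathcal H(S)$, and so as $k\to\infty$,
$$\mu\big(F_{n-1}\setminus V(w_n,k)\big)\uparrow\mu^{-w_n}(F_{n-1})>t.$$
The open sets $\{\mu:\mu(F_{n-1}\setminus V(w_n,k))>t\}$ thus increase with $k$ and cover $\mathcal H(S)$. By compactness one of them contains $\mathcal H(S)$, and we take its index as $k_n$.

Set $\Phi(w_n)=k_n$, and $\Phi=\infty$ off $S$. By (1), every $p\in\mathcal P$ avoids ruin with probability $p(\bigcap_nF_n)\ge t$. Let $t\uparrow s$. □

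In particular, an arbitrary class is insurable iff for every $\eta>0$ there is an entry rule $S$ such that $p[S]=1$ for all $p\in\mathcal P$ and every measure in $\mathcal H(S)$ has mass above $1-\eta$. This condition still involves the entry rule. The next two sections remove it for two large families of classes.

## II. Waiting Time

### *A. Preliminaries*

*a) Decoupled classes:* We use the quasi-Bernoulli inequality, with one constant for the whole class.

**Definition 2.** $\mathcal P$ is *decoupled* if its members are stationary and there is $C\ge1$ such that, for all $p\in\mathcal P$ and $v,w\in\mathbb N^*$,
$$C^{-1}p[v]\,p[w]\le p[vw]\le C\,p[v]\,p[w].\tag{2}$$
A member $p$ of such a class is *deceptive* if no neighborhood of $p$ in $\mathcal P$ has a tight family of single letter marginals. □

Every *i.i.d.* class is decoupled with $C=1$. For these classes, "deceptive" has the same meaning as in [1]. Indeed, the distance $\mathcal J$ used there, the $\ell_1$ distance and convergence in $\mathcal M$ give the same neighborhoods, and a uniform bound on each percentile is tightness (see also [3]).

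Decoupled classes may have unbounded memory. For instance, (2) holds for any stationary hidden Markov process whose hidden chain has invariant law $\pi$ and moves to each state $s$ with probability between $\pi(s)/C$ and $C\pi(s)$.

For the rest of this section, $\mathcal P$ is decoupled.

*b) Defective limits:* The closure $\overline{\mathcal P}$ consists of probability measures on $\Omega$ satisfying (2). The set of *defective limits* is
$$\mathcal D=\{\mu\in\overline{\mathcal P}:\mu(\mathbb N^*)>0\}.$$

**Lemma 2.**
(a) Every $\mu\in\mathcal D$ has $\mu(\mathbb N^*)=1$.
(b) Every $\mu\in\overline{\mathcal P}\setminus\mathcal D$ is stationary, and ergodic for every power of the shift.
(c) $p\in\mathcal P$ is deceptive iff $p\in\overline{\mathcal D}$.

**Proof** Write $vB=\{vx:x\in B\}$. For all $\mu\in\overline{\mathcal P}$ and Borel $B\subseteq\Omega$,
$$\mu(vB)\ge C^{-1}\mu[v]\,\mu(B).\tag{3}$$
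For members of $\mathcal P$, this follows from (2) and outer regularity, since open subsets of $\mathbb N^\infty$ are disjoint unions of cylinders. It passes to limits when $B$ is clopen, and then to all Borel $B$ by the monotone class theorem.

(a) Take $B=\mathbb N^*$ in (3) and sum over $v\in\mathbb N^n$. This shows that the finite strings of length at least $n$ have mass at least $C^{-1}\mu(\mathbb N^\infty)\mu(\mathbb N^*)$. That mass tends to 0, so $\mu(\mathbb N^\infty)=0$.

(b) Here $\mu(\mathbb N^\infty)=1$. By Scheffé's lemma, the law of each $X^n$ is an $\ell_1$ limit of the corresponding laws under members of $\mathcal P$. So $\mu$ is stationary. Let $B\subseteq\mathbb N^\infty$ be invariant under the $b$-th power of the shift. Then (3) gives $\mu(A\cap B)\ge C^{-1}\mu(A)\mu(B)$ for cylinders $A$ of length divisible by $b$, hence for all Borel $A$. Taking $A=B^c$ gives $\mu(B)\in\{0,1\}$.

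(c) Let $p$ be deceptive, and let $O$ be a closed neighborhood of $p$ in $\mathcal M$. There are $\delta>0$ and $q_k\in O\cap\mathcal P$ with $q_k(V(\varnothing,k))\ge\delta$. Any limit point of $(q_k)$ lies in $O$ and has an atom of mass at least $\delta$ at $\varnothing$. Thus $p\in\overline{\mathcal D}$.

Conversely, suppose $O$ is an open neighborhood of $p$ and the marginals of $O\cap\mathcal P$ are tight. By stationarity, $q(V(w,k))\le q(X_1>k)$, which tends to 0 uniformly over $q\in O\cap\mathcal P$. So no member of $O\cap\overline{\mathcal P}$ has an atom at any $w$, and $O$ misses $\mathcal D$. □

*c) Divergence from the defective limits:* For $p\in\mathcal P$ and $\mu\in\overline{\mathcal P}$, put
$$\ell(w)=\ln\frac{p[w]}{\mu[w]},\qquad D_n(p\|\mu)=\mathbb E_p\,\ell(X^n)\in[0,\infty].$$
Let $\kappa=2\ln C$. By (2), whenever $p[vw]>0$,
$$\ell(v)+\ell(w)-\kappa\le\ell(vw)\le\ell(v)+\ell(w)+\kappa.\tag{4}$$
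Stationarity and Fekete's lemma now show that the divergence rate exists:
$$d(p\|\mu)=\lim_n\frac{D_n}{n}=\sup_n\frac{D_n-\kappa}{n}=\inf_n\frac{D_n+\kappa}{n}.\tag{5}$$
Define
$$R(p)=\inf_{\mu\in\overline{\mathcal D}}d(p\|\mu),$$
with $R(p)=\infty$ if $\mathcal D$ is empty.

We will also reduce blocks to a finite alphabet. For $b,m\ge1$, replace each block of length $b$ outside $\{0,\ldots,m-1\}^b$ by a symbol $*$. Let $\mu^{b,m}$ be the probability vector giving mass $\mu[w]$ to each retained block $w$ and all remaining mass to $*$. It is continuous in $\mu$. As $m\to\infty$,
$$D(p^{b,m}\|\mu^{b,m})\uparrow D_b(p\|\mu).\tag{6}$$
Monotonicity and the upper bound follow from the log-sum inequality. For convergence, note that the retained blocks give partial sums of $D_b$, while $*$ contributes at least $t\ln t$ with $t=p^{b,m}(*)\to0$.

**Lemma 3.** If $\mathcal D$ is nonempty, the infimum defining $R(p)$ is attained. Moreover, $R(p)=0$ iff $p$ is deceptive.

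**Proof** By (5) and (6), $d(p\|\cdot)$ is a supremum of lower semicontinuous functions. It therefore attains its minimum on the compact set $\overline{\mathcal D}$.

By Lemma 2(c), it remains to show that $d(p\|\mu)>0$ for $\mu\ne p$. There are sets $B_n\subseteq\mathbb N^n$ with $p[B_n]\to1$ and $\mu[B_n]\to0$. If $\mu\in\mathcal D$, take $B_n=\mathbb N^n$ and use Lemma 2(a). Otherwise use Lemma 2(b) and the ergodic theorem. Hence
$$D_n(p\|\mu)\ge p[B_n]\ln\frac1{\mu[B_n]}-\ln2\to\infty,$$
and (5) gives $d(p\|\mu)>0$. □

### *B. Entry rules are sequential tests*

**Theorem 4.** For a decoupled class and every entry rule $S$,
$$r(S)=\sup_{\mu\in\mathcal D}\mu[S]=\sup_{\mu\in\overline{\mathcal D}}\mu[S],$$
where an empty supremum is 0.

**Proof** The suprema agree because $[S]$ is open. Call their value $\alpha$.

If $\mu\in\mathcal D$, then $\mu\in\mathcal H(S)$, and $\mu[S]=\sum_{w\in S}\mu(\{w\})$ by Lemma 2(a). Removing these atoms one at a time gives members of $\mathcal H(S)$ whose masses tend to $1-\mu[S]$. By Theorem 1, $r(S)\ge\alpha$.

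For the converse, consider the closed set
$$\overline{\mathcal P}\ \cup\ \{\mu:\mu(\Omega\setminus[S])\ge1-\alpha\}.$$
Its second part is $S$-stable and contains $\mathcal D$. Members of $\overline{\mathcal P}\setminus\mathcal D$ have no atoms at finite strings. So the union is $S$-stable and contains $\mathcal H(S)$. All its members have mass at least $1-\alpha$, and Theorem 1 gives $r(S)\le\alpha$. □

For an *i.i.d.* class, $\overline{\mathcal P}$ consists of the measures $\mu[w]=\prod_i\nu(w_i)$, where $\nu$ is a coordinatewise limit of marginals from the class. Such a $\mu$ is defective iff $|\nu|=\sum_a\nu(a)<1$, and
$$d(p\|\mu)=\sum_ap(a)\ln\frac{p(a)}{\nu(a)}.$$
Let $\theta$ be the supremum of $|\nu|$ over the defective limits, or 0 if there are none.

**Corollary 5.** For an *i.i.d.* class, the minimax ruin probability of an insurer who enters after exactly $n\ge1$ observations is $\theta^n$. In particular, uniform consistency in the sense of [1] is possible iff $\theta<1$.

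**Proof** If $S$ is the set of strings of length at least $n$, then $\mu[S]=|\nu|^n$. □

### *C. The shortest wait*

**Theorem 6.** Let $\mathcal P$ be decoupled.

(a) Let $\Phi_\eta$, $0<\eta<1$, be any schemes with $\operatorname{ruin}(\Phi_\eta)\le\eta$, and let $\tau_\eta$ be their entry times. If $p$ is deceptive, then $p(\tau_\eta<\infty)\le\eta$. If $0<R(p)<c<\infty$, then
$$p\Big(\tau_\eta\le\frac{\ln(1/\eta)}{c}\Big)\to0\quad\text{as }\eta\to0.$$
For *i.i.d.* classes, $\mathbb E_p\tau_\eta\ge\ln(1/\eta)/R(p)$ for every $\eta$.

(b) There are schemes $\Phi_\eta$ with $\operatorname{ruin}(\Phi_\eta)<\eta$ such that every non-deceptive $p\in\mathcal P$ has $\mathbb E_p\tau_\eta<\infty$ for all $\eta$, and
$$\lim_{\eta\to0}\frac{\mathbb E_p\tau_\eta}{\ln(1/\eta)}=\frac1{R(p)}.$$

**Proof of (a)** Let $S_\eta$ be the entry rule. By Theorem 4, $\mu[S_\eta]\le\eta$ for all $\mu\in\overline{\mathcal D}$. With Lemma 2(c), this proves the first claim.

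Now let $0<R(p)<c'<c$, and let $\mu$ attain $R(p)$. Choose $b$ with $D_b(p\|\mu)+\kappa<bc'$. Let $n$ be the least multiple of $b$ that is at least $\ln(1/\eta)/c$, and cut $X^n$ into blocks $W_i$ of length $b$. By (4), $\ell(X^n)\le\sum_i(\ell(W_i)+\kappa)$. The ergodic theorem then gives $p(\ell(X^n)>nc')\to0$. On the remaining strings, $p[w]\le e^{nc'}\mu[w]$. Therefore
$$p(\tau_\eta\le n)\le o(1)+e^{nc'}\mu[S_\eta]\le o(1)+e^{bc'}\eta^{1-c'/c}\to0.$$

For the last claim we may assume $0<R(p)<\infty$ and $\mathbb E_p\tau_\eta<\infty$. The cylinders of the minimal strings of $S_\eta$ are disjoint. They have total mass 1 under $p$ and at most $\eta$ under $\mu$. Wald's identity and the log-sum inequality give
$$R(p)\,\mathbb E_p\tau_\eta=\mathbb E_p\,\ell(X^{\tau_\eta})\ge\ln(1/\eta).\qquad\square$$

**Proof of (b)** If $\mathcal D$ is empty, Theorem 4 lets us enter at time 0. Assume it is nonempty.

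*1) The entry rule:* List the pairs $(b,m)$ as $(b_j,m_j)$, $j\ge1$. Write $\mu^{(j)}=\mu^{b_j,m_j}$, and let $a_j$ be the size of the reduced alphabet. Let $\hat u_{j,n}$ be the empirical distribution of the first $n$ disjoint reduced blocks of length $b_j$. Put
$$g_j(u)=\min_{\mu\in\overline{\mathcal D}}D(u\|\mu^{(j)}),\qquad t_{j,n}=\ln\frac{2^j}{\eta}+(a_j+2)\ln(n+1).$$
The function $g_j$ is lower semicontinuous, since $D$ is jointly so and $\overline{\mathcal D}$ is compact. Enter at the first time of the form $nb_j$, with $j,n\ge1$, at which
$$n\big(g_j(\hat u_{j,n})-\ln C\big)\ge t_{j,n}.\tag{7}$$
Call this entry rule $S_\eta$.

*2) Ruin:* Fix $\mu\in\mathcal D$. By (2), the sequences of length at least $nb_j$ whose first reduced blocks are $y_1,\ldots,y_n$ have $\mu$-mass at most $C^n\prod_i\mu^{(j)}(y_i)$. There are at most $(n+1)^{a_j}$ types. Under the product measure, type $u$ has probability at most $e^{-nD(u\|\mu^{(j)})}$. Hence (7) holds with $\mu$-probability at most
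$$(n+1)^{a_j}e^{-t_{j,n}}=\eta\,2^{-j}(n+1)^{-2}.$$
Summing over $j,n$ and applying Theorem 4 gives $r(S_\eta)\le(\pi^2/6-1)\eta<\eta$. So some scheme $\Phi_\eta$ with this entry rule has $\operatorname{ruin}(\Phi_\eta)<\eta$.

*3) Concentration:* Fix $p\in\mathcal P$, an index $j$, and a neighborhood $O$ of $p^{(j)}$. We claim that
$$\sum_np(\hat u_{j,n}\notin O)<\infty.\tag{8}$$
Let $h$ be a function of one block, with $|h|\le1$ and mean zero, and let $H_n$ be its sum over the first $n$ blocks. Given $\delta>0$, choose $s>0$ with $Ce^{-s\delta}<1$. By Lemma 2(b) and bounded convergence, there is $L$ with
$$\beta=Ce^{-s\delta}\,\mathbb E_pe^{sH_L/L}<1.$$
By (2), $\mathbb E_pe^{sH_{kL}/L}\le(C\,\mathbb E_pe^{sH_L/L})^k$. Markov's inequality gives $p(H_{kL}>\delta kL)\le\beta^k$. Thus $p(H_n>2\delta n)\le\beta^{\lfloor n/L\rfloor}$ for $n\ge L/\delta$. Applying this to the centered indicators of the reduced symbols and to their negatives proves (8).

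*4) The wait:* Let $p$ be non-deceptive. By Lemma 3 we can fix $0<c<R(p)$. By (5), $D_b(p\|\mu)\ge bR(p)-\kappa$ on $\overline{\mathcal D}$. Choose $b$ so that this exceeds $bc+\ln C$.

By (6), the open sets $\{\mu:D(p^{b,m}\|\mu^{b,m})>bc+\ln C\}$ increase with $m$ and cover $\overline{\mathcal D}$. By compactness, some $j$ has $b_j=b$ and $g_j(p^{(j)})>bc+\ln C$. The same inequality for $g_j$ holds on a neighborhood $O$ of $p^{(j)}$.

Let $N_\eta$ be the least $N\ge1$ such that $nbc\ge t_{j,n}$ for all $n\ge N$. Then $bN_\eta\sim\ln(1/\eta)/c$ as $\eta\to0$. For $n\ge N_\eta$, the event $\hat u_{j,n}\in O$ implies (7). Consequently
$$\mathbb E_p\tau_\eta\le b\sum_{n\ge0}p(\tau_\eta>nb)\le bN_\eta+b\sum_{n\ge1}p(\hat u_{j,n}\notin O).$$
The last sum is finite by (8) and does not depend on $\eta$. Letting $c\uparrow R(p)$ bounds the upper limit by $1/R(p)$. The lower limit follows from (a), and is trivial if $R(p)=\infty$. □

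**Corollary 7.** A decoupled class is insurable iff no member is deceptive. If some member $p$ is deceptive, every scheme that enters almost surely under $p$ has $\operatorname{ruin}(\Phi)=1$.

**Proof** Use Theorem 6(b) and the first claim of Theorem 6(a). □

**Example 1.** Take *i.i.d.* losses from the class $\mathcal U$ of uniform distributions on finite sets, considered in [1]. The defective limits are the vectors $\frac1m\mathbf 1_B$ with $|B|<m$. They form a closed set, and $\theta=1$. So an insurer who enters at any fixed time has worst-case ruin probability 1.

Now let $p$ be uniform on $k$ points. The nearest defective limit has $B$ equal to the support of $p$ and $m=k+1$, so $R(p)=\ln(1+1/k)$. The class is insurable, and the optimal expected wait is asymptotic to $\ln(1/\eta)/\ln(1+1/k)$. □

## III. Insurability under Arbitrary Dependence

### *A. Preliminaries*

Now let $\mathcal P$ be any class. A *mixture* is a measure $\int p\,d\pi(p)$, where $\pi$ is a Borel probability measure on $\mathcal P$. Write $\operatorname{conv}\mathcal P$ for the finite mixtures. For a sequence of ceilings $f\in\mathbb N^\infty$, let
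$$E_f=\{x\in\mathbb N^\infty:x_i>f_i\text{ for some }i\}.$$

**Definition 3.** The *deception* of a probability measure $q$ on $\mathbb N^\infty$ is
$$\Delta(q)=\inf_{n,f}\ \sup_{\rho\in\operatorname{conv}\mathcal P}\ \sum_{w\in\mathbb N^n}\min\big\{q[w],\ \rho([w]\cap E_f)\big\}.\qquad\square$$

The sum measures how much of $\rho$ both imitates $q$ for $n$ steps and breaks the ceilings.

**Lemma 8.** For every scheme $\Phi$ and every $q$, $\ \Delta(q)\le\operatorname{ruin}(\Phi)+q(\tau=\infty)$.

**Proof** Let $S$ be the entry rule, and fix $\epsilon>0$. Choose $n$ and a finite $T\subseteq S\cap\mathbb N^n$ with $q[T]>q(\tau<\infty)-\epsilon$. By induction on length, the infinite sequences in $[T]$ that never ruin $\Phi$ have finitely many prefixes of each length. Let $f_i$ bound their $i$-th symbols.

Then $\Phi$ is ruined on $[T]\cap E_f$. In the sum defining $\Delta(q)$, the strings in $T$ therefore contribute at most $\operatorname{ruin}(\Phi)$. The others contribute at most $1-q[T]$. □

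Definition 3 extends Definition 2: a member $p$ of a decoupled class has $\Delta(p)=1$ if it is deceptive, and $\Delta(p)=0$ otherwise. The second case follows from Lemma 8 and Theorem 6(b). For the first, fix $n,f,\epsilon$ and note that $K=\mathbb N^\infty\setminus E_f$ is compact. The set
$$\Big\{\mu:\ \mu(K)<\epsilon,\ \sum_{w\in\mathbb N^n}\min\{p[w],\mu[w]\}>1-\epsilon\Big\}$$
is open, and it meets $\mathcal D$ by Lemma 2(a) and (c). It therefore contains some $\rho\in\mathcal P$, for which the sum in Definition 3 exceeds $1-2\epsilon$.

### *B. Characterization*

A class is *$\sigma$-compact* if it is a countable union of compact sets. Examples include all countable classes, and all countable unions of families whose string probabilities depend continuously on a parameter in an open or closed subset of a Euclidean space.

**Theorem 9.** A $\sigma$-compact class is insurable iff $\Delta(q)=0$ for every mixture $q$. A countable class is insurable iff $\Delta(p)=0$ for every member $p$.

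**Proof** A scheme that enters almost surely under every member does so under every mixture. Necessity therefore follows from Lemma 8, for any class.

For sufficiency we use the minimax theorem [14] in the following form. If $x$ ranges over a compact convex set, $y$ ranges over a convex set, and the payoff is affine in each variable and continuous in $x$, then $\min_x\sup_y=\sup_y\min_x$.

Fix $\epsilon>0$. Let $\mathcal T$ be the set of functions $\phi:\mathbb N^\infty\to[0,1]$ that depend on finitely many coordinates and satisfy
$$\sup_{p\in\mathcal P}\int_{E_f}\phi\,dp\le\epsilon\quad\text{for some }f.$$
Taking coordinatewise maxima of ceilings shows that $\mathcal T$ is convex.

*1) One mixture:* Suppose $\Delta(q)=0$. Choose $n,f$ for which the supremum in Definition 3 is below $\epsilon$, and a finite $W\subseteq\mathbb N^n$ with $q[W]>1-\epsilon$. By the minimax theorem,
$$\min_{\phi\in[0,1]^W}\ \sup_{\rho\in\operatorname{conv}\mathcal P}\ \sum_{w\in W}\Big((1-\phi(w))\,q[w]+\phi(w)\,\rho([w]\cap E_f)\Big)<\epsilon.$$
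A minimizer, extended by zero, belongs to $\mathcal T$ and has $\int\phi\,dq>1-2\epsilon$.

*2) A compact subclass:* Let $\mathcal K\subseteq\mathcal P$ be nonempty and compact, with $\Delta=0$ on its mixtures. The priors $\pi$ on $\mathcal K$ form a compact convex set. For $\phi\in\mathcal T$, the map $p\mapsto\int\phi\,dp$ is continuous on $\mathcal K$ by Scheffé's lemma. Apply the minimax theorem to the payoff $\iint\phi\,dp\,d\pi$. By step 1, we obtain a single $\phi\in\mathcal T$ with $\int\phi\,dp>1-3\epsilon$ for all $p\in\mathcal K$.

Suppose $\phi$ depends on $N$ coordinates and has ceilings $f$. Enter at time $N$ if $\phi>1/2$, and thereafter bound $X_i$ by $f_i$. Otherwise never enter. By Markov's inequality, this scheme is ruined with probability at most $2\epsilon$ under every member of $\mathcal P$. It enters with probability at least $1-6\epsilon$ under every member of $\mathcal K$.

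*3) The whole class:* Choose compact sets $\mathcal K_k\subseteq\mathcal P$, $k\ge1$, so that each member of $\mathcal P$ lies in infinitely many of them. If $\mathcal P$ is countable, use singletons, whose only mixtures are members. Let $\Phi_k$ be the scheme from step 2 for $\mathcal K_k$ and $\epsilon_k=\eta2^{-k-2}$.

Then $\Phi=\inf_k\Phi_k$ is a scheme. It enters whenever some $\Phi_k$ does, hence almost surely under each member. It is ruined only if some $\Phi_k$ is, so $\operatorname{ruin}(\Phi)\le\sum_k2\epsilon_k<\eta$. □

## IV. Connections

Three classes show how the preceding results differ and why their hypotheses are needed.

### *A. Small defects, but certain ruin*

Fix $M\ge2$. For integers $0=k_0<k_1\le\cdots\le k_M$, take the uniform measure on the $M$ sequences
$$i\,0^{k_{i-1}}\,k_i\,0\,0\cdots,\qquad1\le i\le M.$$
Let $\mathcal P$ consist of all these measures.

*1) Small defects:* Along a subsequence of any sequence in $\mathcal P$, each $k_i$ is constant or diverges. Only the branch with the first divergent $k_i$ converges to a finite string. Thus $\mu(\mathbb N^*)\le1/M$ for all $\mu\in\overline{\mathcal P}$.

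*2) Certain ruin:* Against a scheme that enters at time 0, choose successively $k_i>\max\{k_{i-1},\Phi(i\,0^{k_{i-1}})\}$. Every branch then causes ruin, so $r(\mathbb N^*)=1$.

For general classes, then, a single passage to the limit cannot replace the hull of Theorem 1.

### *B. No deception in any member, but not insurable*

Let $A\subseteq\{0,1\}^\infty$, and let $\mathcal L$ be a set of probability measures on $\{0,1\}^\infty$. The class $\mathcal P(A,\mathcal L)$ has two kinds of members. The first are the point masses on $A$. The second are the processes that emit the first $n$ symbols drawn from some $\lambda\in\mathcal L$ and then repeat some $L\ge2$ forever.

Every entry rule satisfies
$$r(S)\ge\sup_{\lambda\in\mathcal L}\lambda[S].\tag{9}$$
To see this, take $L$ above all finite values of the scheme on $\{0,1\}^n$, and let $n\to\infty$.

For compact $B\subseteq\{0,1\}^\infty$, let $B_m$ be its set of prefixes of length $m$. Consider the following scheme. Once a symbol above 1 has appeared, it announces the largest symbol seen. Before that, it announces 1 if the observed string has a prefix in $B_m$, and $\infty$ otherwise. Its ruin probability is at most $\sup_\lambda\lambda[B_m]$. By Lemma 8, every $q$ satisfies
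$$\Delta(q)\le\sup_{\lambda\in\mathcal L}\lambda[B_m]+q\big(\{0,1\}^\infty\setminus B\big).\tag{10}$$

Now let $A=\{0,1\}^\infty$, and let $\mathcal L$ contain only fair coin tossing. This class is $\sigma$-compact.

*1) No deception in any member:* For each member $p$, (10) with a suitable singleton $B$ gives $\Delta(p)\le2^{-m}$ for all $m$.

*2) Not insurable:* The insurer must enter on every binary sequence, so (9) gives $r(S)=1$.

Mixtures are therefore needed in Theorem 9.

### *C. No deception in any mixture, but not insurable*

Preiss [15] proved that the rationals carry a weakly compact family of probability measures that is not uniformly tight. The set $Z$ of eventually zero binary sequences is countable, metrizable and without isolated points, so it is homeomorphic to the rationals. Hence there are $\delta>0$ and a compact family $\mathcal L$ of probability measures on $Z$ with
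$$\sup_{\lambda\in\mathcal L}\lambda(Z\setminus K)\ge\delta\quad\text{for every compact }K\subseteq Z.$$
Consider $\mathcal P(A,\mathcal L)$ with $A=\{0,1\}^\infty\setminus Z$.

*1) No deception in any mixture:* Every mixture $q$ has $q(Z)=0$. Given $\epsilon>0$, choose a compact $B\subseteq A$ with $q(A\setminus B)<\epsilon$. The continuous functions $\lambda\mapsto\lambda[B_m]$ decrease to $\lambda(B)=0$, uniformly on $\mathcal L$ by Dini's theorem. By (10), $\Delta(q)\le\epsilon$. Thus $\Delta(q)=0$.

*2) Not insurable:* If $[S]$ contains $A$, then $\{0,1\}^\infty\setminus[S]$ is a compact subset of $Z$. By (9), $r(S)\ge\delta$.

So $\sigma$-compactness cannot be dropped from Theorem 9. For such classes the characterization following Theorem 1 still applies.
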